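# LOCAL CONVEXITY ALONG THE EFFICIENT FRONTIER AND GLOBAL MULTIPLIER RULES IN SET-VALUED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

We strengthen Durea's local multiplier rule for Borwein proper minima. In normed spaces, convexity of the upper image near one point already yields the rule. The main results concern Banach spaces with closed ordering cones, when either the cones have bounded bases or the image is relatively compact. If the upper image is locally convex along the closure of one connected component of the efficient frontier (formed by the strictly efficient points in the first case), then a local multiplier at a point of that component is valid on all of it. If this holds along a frontier that dominates the image and has $n$ components, then $n$ multipliers give a global rule, and in general fewer do not. The proofs rest on an ordered version of the Tietze–Nakajima theorem.

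## 1. Preliminaries

Let $X$, $Y\neq\{0\}$ and $Z$ be real normed spaces. We order $Y$ by a closed convex pointed cone $Q$, and $Z$ by a convex pointed cone $R$. Both cones have nonempty interior. For a convex cone $C$, we write $u\le_C v$ when $v-u\in C$. The sets of continuous linear functionals that are nonnegative on $C$, and positive on $C\setminus\{0\}$, are $C^+$ and $C^{+i}$. A base of $C$ is a convex set that generates $C$ and whose closure omits $0$. Open and closed balls are written $B(w,r)$ and $\bar B(w,r)$.

The contingent cone $T_B(M,y)$ consists of the limits of sequences $(y_n-y)/t_n$ with $y_n\in M$ and $t_n\downarrow0$. It is closed, and it contains $P-y$ whenever $P$ is convex and $y\in P\subset\operatorname{cl}M$.

Given $A\subset X$, $F:X\rightrightarrows Y$ and $G:X\rightrightarrows Z$, we study the problem
$$
\min F(x)\quad\text{subject to}\quad x\in K:=\{x\in A\mid G(x)\cap(-R)\neq\varnothing\}.\tag{P}
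$$

*Definition 1.1.* Let $\bar x\in K$ and $\bar y\in F(\bar x)$. The pair $(\bar x,\bar y)$ is

(i) a weak minimizer if $(F(K)-\bar y)\cap(-\operatorname{int}Q)=\varnothing$;

(ii) a Borwein proper minimizer if $T_B(F(K)+Q,\bar y)\cap(-Q)=\{0\}$;

(iii) a Benson proper minimizer if the closed cone generated by $F(K)+Q-\bar y$ meets $-Q$ only at $0$.

One has (iii)$\Rightarrow$(ii)$\Rightarrow$(i).

*Definition 1.2* (see [6]). A set $E$ is nearly convex at $w\in E$ if $\operatorname{cl}(E\cap V)$ is convex for some open convex neighborhood $V$ of $w$.

For closed $E$, this means that $E\cap V$ is convex. The result we improve is the following.

THEOREM 1.3 (Durea [6, Theorem 4.7]). *Let $(\bar x,\bar y)$ be a Borwein proper minimizer. Assume that $F$ is subconvexlike at $\bar y$ with respect to $K$, in the sense of [6, Definition 4.1], and that*
$$
L:=\bigcup_{x\in A}\big((F(x)+\operatorname{int}Q)\cap V\big)\times(G(x)+\operatorname{int}R)
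$$
*is convex for an open convex neighborhood $V$ of $\bar y$. Then, possibly after shrinking $V$, some nonzero $(y^*,z^*)\in Q^+\times R^+$ satisfies $0\in z^*(G(\bar x))$ and*
$$
y^*(y)+z^*(z)\ge y^*(\bar y)\qquad(x\in A,\ y\in F(x)\cap V,\ z\in G(x)).\tag{1.1}
$$

Inequality (1.1) says nothing about values outside $V$. For unconstrained problems, [6] removes this restriction by a star-shapedness assumption, which compares $\bar y$ with every other value. We use instead connectedness of the efficient frontier and near convexity along its closure. The resulting rules are Theorems 4.2 and 4.4.

*Definition 1.4.* Let $C$ be a closed convex pointed cone in a normed space $W$, let $E\subset W$, and put $\rho(w):=\operatorname{dist}(w,-C)$.

(i) $\operatorname{Min}(E,C)$ is the set of $d\in E$ with $E\cap(d-C)=\{d\}$.

(ii) $S\operatorname{Min}(E,C)$ is the set of $d\in E$ for which there is $r>0$ such that $v_n\in E\cap B(d,r)$ and $\rho(v_n-d)\to0$ imply $v_n\to d$.

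Item (ii) is a local form of Bednarczuk's strict efficiency [2]. The function $\rho$ is sublinear, $1$-Lipschitz and increasing for $\le_C$, and $\rho(v-w)=\operatorname{dist}(w,v+C)$.

Besides separation theorems, we use two classical facts.

(P1) (Ekeland [7]) If $s$ is a bounded continuous function on a nonempty complete metric space and $\varepsilon>0$, there is a point $\xi$ such that $s(\xi')-s(\xi)<\varepsilon\operatorname{dist}(\xi',\xi)$ for all $\xi'\ne\xi$.

(P2) If $d$ minimizes a continuous convex function $\phi:W\to\mathbb R$ on a convex set, then $d$ also minimizes some $\lambda\in\partial\phi(d)$ on that set.

## 2. Paths of locally minimal points

In a nonreflexive space, minimizers need not exist and cannot be followed continuously as the objective changes. This section provides a substitute. Lemma 2.2 adapts the parametric form of the Borwein–Preiss principle [5, 9, 17]. Proposition 2.5 combines two familiar ideas: proximal steps do not increase the slope of a convex function [1], and paths can be deformed by variational arguments, as in mountain pass proofs of global inversion theorems [10].

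Throughout the section, $W$ is a Banach space, $E\subset W$ is closed, and $C$ is a closed convex cone for which some $e^*\in W^*$ satisfies
$$
e^*(c)\ge\|c\|\qquad(c\in C).\tag{2.1}
$$
This holds when $C$ has a bounded base, and when $C=\{0\}$. We write $S:=S\operatorname{Min}(E,C)$.

Call $g:W\to\mathbb R$ *admissible* if it is convex and Lipschitz, and $g(w-c)\le g(w)-\|c\|$ for all $w\in W$ and $c\in C$. The functional $e^*$ is admissible, and so is every subgradient of an admissible function. Fix an admissible $g$ and put $\kappa:=\operatorname{Lip}(g)+1$. Then
$$
\|v-u\|\le g(u)-g(v)+\kappa\rho(v-u)\qquad(u,v\in W).\tag{2.2}
$$
Indeed, for $c\in C$ we have $g(v)\le g(u)-\|c\|+\operatorname{Lip}(g)\|v-u+c\|$ and $\|v-u\|\le\|c\|+\|v-u+c\|$. Add these inequalities and take the infimum over $c$.

*Definition 2.1.* A pair $(d,k)\in E\times[0,\infty)$ is *stable*, with *base point* $d$, if
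$$
g(d)\le g(v)+k\rho(v-d)\tag{2.3}
$$
for all $v\in E$ near $d$.

By convexity, (2.3) then holds on every convex subset of $E$ containing $d$. A pair remains stable when $k$ increases. Its base point lies in $S$, because (2.2) and (2.3) give $\|v-d\|\le(k+\kappa)\rho(v-d)$.

LEMMA 2.2. *Let $u:[0,1]\to E$ and $k:[0,1]\to[0,\infty)$ be continuous, and let $\delta\ge0$ and $r,\eta>0$. Suppose that, for every $t$, the set $P_t:=E\cap\bar B(u(t),r)$ is convex and each $v\in P_t$ with*
$$
f_t(v):=g(v)+k(t)\rho(v-u(t))+\delta\rho(v-u(t))^2\le g(u(t))+\eta\tag{2.4}
$$
*lies in $\bar B(u(t),r/2)$. Then there is a continuous path $d$ such that $d(t)\in P_t$ satisfies (2.4) and the pair*
$$
\big(d(t),\ k(t)+2\delta\rho(d(t)-u(t))+\eta\big)
$$
*is stable for every $t$. One can have $d(t)=u(t)$ at each endpoint where $(u(t),k(t))$ is stable.*

*Proof.* Let $0<\varepsilon<\min\{1,\eta\}$ and $f_t^1:=f_t$. We construct continuous paths $v_n$, with $v_n(t)\in P_t$, such that
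$$
f^n_t(v_n(t))\le m_n(t)+4^{-n}\varepsilon,
$$
where
$$
m_n(t):=\inf_{P_t}f^n_t,\qquad f_t^{n+1}:=f_t^n+2^{-n}\varepsilon\|\cdot-v_n(t)\|.
$$

Suppose that $v_1,\dots,v_{n-1}$ are given. We have $m_1(t)\le g(u(t))$, $f_t\le f_t^n$, and $m_{j+1}\le m_j+4^{-j}\varepsilon$ for $j<n$. Hence every $4^{-n}\varepsilon$-minimizer of $f^n_t$ on $P_t$ satisfies (2.4). It therefore belongs to $P_s$ whenever $\|u(s)-u(t)\|\le r/2$. The map $t\mapsto f_t^n$ is continuous for uniform convergence on bounded sets, so $m_n$ is continuous.

Take a partition of $[0,1]$, choose $\frac12 4^{-n}\varepsilon$-minimizers at its nodes, and interpolate linearly. If the partition is fine enough, the points chosen at two consecutive nodes are $4^{-n}\varepsilon$-minimizers of $f^n_t$ on $P_t$ for all intermediate $t$. By convexity, the interpolant is a suitable $v_n$. At a stable endpoint we always choose $u(t)$, which minimizes every $f_t^n$ exactly.

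Now
$$
2^{-n}\varepsilon\|v_{n+1}-v_n\|\le m_{n+1}+4^{-n-1}\varepsilon-m_n\le2\cdot4^{-n}\varepsilon.
$$
Thus $v_n$ converges uniformly to a continuous path $d$. The point $d=d(t)\in P_t$ satisfies (2.4), and it minimizes on $P_t$ the sum of $f_t$ and an $\varepsilon$-Lipschitz function.

Put $a:=\rho(d-u(t))\le r$ and take $v\in P_t$. Compare $d$ with $d+\sigma(v-d)$ and let $\sigma\downarrow0$. This gives
$$
g(d)-g(v)\le(k(t)+2\delta a)\rho(v-d)+\varepsilon\|v-d\|.
$$
By (2.2),
$$
g(d)-g(v)\le\frac{k(t)+2\delta a+\varepsilon\kappa}{1-\varepsilon}\,\rho(v-d).
$$
For small $\varepsilon$, the fraction is at most $k(t)+2\delta a+\eta$ for all $t$. Since $P_t$ is a neighborhood of $d$ in $E$, the conclusion follows. $\square$

LEMMA 2.3. *Let $E$ be nearly convex at $d\in S$. For every $\sigma>0$ there is $\sigma'>0$ such that:*

(i) *for all $w\in E\cap B(d,\sigma')$ and $\varepsilon>0$, some stable pair has a base point $v\in B(d,\sigma)$ with $\rho(v-w)\le\varepsilon$;*

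(ii) *any two stable pairs with base points in $B(d,\sigma')$ are joined by a path of stable pairs.*

*Proof.* Choose $r$ so small that $P:=E\cap\bar B(d,2r)$ is convex and lies in the ball of Definition 1.4(ii). We may assume $\sigma\le r/4$. There is $\sigma'\in(0,\sigma)$ such that $v\in P$ and $\rho(v-d)\le2\sigma'$ imply $\|v-d\|<\sigma$.

Let $u$ parametrize a segment in $E\cap B(d,\sigma')$. Take $\delta=0$, $\eta=1$ and a constant $k$. If $v\in P_t$ satisfies (2.4), then $\rho(v-u(t))\le(\kappa r+1)/k$. For large $k$, this is at most $\min\{\varepsilon,\sigma'\}$. Then $\|v-d\|<\sigma$ and $\|v-u(t)\|\le r/2$, so Lemma 2.2 applies.

The constant segment $u\equiv w$ gives (i). For (ii), use the segment between the two base points, after raising both second coordinates to a common large value. $\square$

For the rest of this section, $\Gamma$ is a connected component of $S$, and $E$ is nearly convex at every point of $\operatorname{cl}\Gamma$. Let $\Sigma$ be the set of stable pairs with base point in $\Gamma$.

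LEMMA 2.4. *The set $\Sigma$ is closed in $W\times\mathbb R$ and is a path component of the set of stable pairs. Its base points are dense in $\Gamma$. Each $d\in\Gamma$ has a neighborhood $U$ such that $E\cap U\subset\operatorname{cl}(\Gamma+C)$ and all stable pairs with base point in $U$ belong to $\Sigma$.*

*Proof.* Let $d\in\Gamma$. By Lemma 2.3, there are stable pairs with base points arbitrarily near $d$, and all those sufficiently near lie in one path component $\Sigma_d$. The base points of $\Sigma_d$ form a connected subset of $S$ whose closure contains $d$. Hence they lie in $\Gamma$.

The map $d\mapsto\Sigma_d$ is locally constant on $\Gamma$, so it is constant, and its value is $\Sigma$. Lemma 2.3(i), with small $\sigma$, now gives the inclusion in $\operatorname{cl}(\Gamma+C)$.

Finally, let $(d_n,k_n)\in\Sigma$ converge to $(d,k)$. Since $d\in\operatorname{cl}\Gamma$, it has an open neighborhood $V$ with $E\cap V$ convex. For large $n$, inequality (2.3) for $(d_n,k_n)$ holds on all of $E\cap V$. In the limit, $(d,k)$ is stable. Therefore $d\in S\cap\operatorname{cl}\Gamma=\Gamma$. $\square$

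PROPOSITION 2.5. *Let $(u_0,k_0)$ be a path in $\Sigma$, and let $\alpha,\mu>0$. There are $\beta>0$ and a path $(u,k)$ in $\Sigma$ such that*
$$
g(u(t))\le g(u_0(t))+\mu,\qquad k(t)+\beta g(u(t))\le2\alpha\qquad(0\le t\le1).
$$
*If $(u_0(0),0)$ is stable, one can also have $u(0)=u_0(0)$.*

*Proof.* By increasing $k_0$, we may suppose that it is a constant and $k_0\ge\alpha$. Choose $\beta>0$ so that $\beta(g(u_0(t))+\mu)\le\alpha$ for all $t$ and $\delta:=\alpha\beta/4\le1$.

Let $\mathcal T$ be the set of triples $(u,k,s)$, where $(u,k)$ is a path in $\Sigma$, $0\le s\le k_0$, and pointwise on $[0,1]$,
$$
\begin{aligned}
\alpha\le k&\le k_0+8s,\\
g(u)&\le g(u_0)+\mu s/k_0,\\
k+\beta g(u)&\le2\alpha+k_0-s.
\end{aligned}\tag{2.5}
$$
If $(u_0(0),0)$ is stable, we also require $u(0)=u_0(0)$. The set $\mathcal T$ contains $(u_0,k_0,0)$. Since $\Sigma$ is closed, $\mathcal T$ is complete for the metric $\|u-u'\|_\infty+\|k-k'\|_\infty+|s-s'|$. We need a triple with $s=k_0$.

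Take $(u,k,s)\in\mathcal T$ with $s<k_0$. By compactness of the path, there is $r>0$ such that every $P_t=E\cap\bar B(u(t),r)$ is convex. For small $\tau>0$, we apply Lemma 2.2 with $k-\tau$ in place of $k$ and with $\eta=\tau^2$.

To check its hypothesis, let $v\in P_t$ satisfy (2.4) and put $a:=\rho(v-u(t))$. Stability gives $g(u(t))-g(v)\le k(t)a$, so $\delta a^2\le\tau a+\tau^2$. Using $\delta\le1$ and (2.2), we obtain
$$
a\le2\tau/\delta,\qquad\|v-u(t)\|\le2(9k_0+\kappa)\tau/\delta.\tag{2.6}
$$
The last bound is at most $r/2$ for small $\tau$, so the lemma provides a path $u'$. With $a:=\rho(u'-u)$, define
$$
k':=\max\{\alpha,\ k-\tau+2\delta a+\tau^2\},\qquad s':=s+\tau/2.
$$

We claim that $(u',k',s')\in\mathcal T$ for small $\tau$. The pairs $(u',k')$ are stable. They lie in $\Sigma$ by Lemma 2.4, because $u'(0)$ is close to $u(0)$. Lemma 2.2 preserves the endpoint requirement, and $s'\le k_0$.

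By (2.6), $|k'-k|\le4\tau$, which gives the first line of (2.5). For $\tau\le\alpha/2$, inequality (2.4) gives
$$
g(u')\le g(u)-\alpha a/2+\tau^2.
$$
This yields the second line once $\tau\le\mu/(2k_0)$. Where $k'=\alpha$, the third line follows from the second and the choice of $\beta$. Elsewhere, since $2\delta=\alpha\beta/2$,
$$
k'+\beta g(u')\le k+\beta g(u)-\tau+(1+\beta)\tau^2\le k+\beta g(u)-\tau/2.
$$
The claim is proved.

The distance between the two triples is at most $\Lambda(s'-s)$, where $\Lambda:=4(9k_0+\kappa)/\delta+9$ depends on neither the triple nor $r$. Hence the point of $\mathcal T$ given by (P1), with $\varepsilon=1/\Lambda$, must have $s=k_0$. $\square$

## 3. Near convexity along the efficient frontier

Tietze [16] and Nakajima [14] proved that a closed connected subset of $\mathbb R^n$ which is convex near each of its points is convex. Klee [11] extended this to infinite dimensions, and versions for maps can be found in [3]. These theorems need a local condition at every point. In optimization, the efficient frontier may be a small part of the boundary, such as a curve in a space of high dimension. The purpose of this section is to impose the condition only along one component of that frontier. To our knowledge, this ordered form is new.

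THEOREM 3.1. *Let $E$ be a closed subset of a Banach space $W$, and let $C$ be a closed convex cone satisfying (2.1). Let $\Gamma$ be a connected component of $S\operatorname{Min}(E,C)$, and suppose that $E$ is nearly convex at every point of $\operatorname{cl}\Gamma$.*

(i) *Let $\lambda\in W^*$ satisfy $\lambda(c)\ge\gamma\|c\|$ on $C$ for some $\gamma>0$, and have a local minimum on $E$ at $d\in\Gamma$. Then $\lambda\ge\lambda(d)$ on $\Gamma$. Moreover, such $\lambda$ and $d$ exist.*

(ii) *The set $\operatorname{cl}(\Gamma+C)$ is convex and contains a neighborhood of $\Gamma$ in $E$.*

*Proof.* (i) After scaling, $\gamma=2$. Suppose that $\lambda(w)<\lambda(d)$ for some $w\in\Gamma$. Choose $\alpha\in(0,1/3)$ so small that
$$
g:=\lambda(\cdot-d)+3\alpha\|\cdot-d\|
$$
is negative at $w$. This function is admissible, and $(d,0)$ is stable for it. By Lemma 2.4, a path in $\Sigma$ joins $(d,0)$ to a pair at whose base point $g<0$. Proposition 2.5, with small $\mu$, gives a path $(u,k)$ in $\Sigma$ with
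$$
u(0)=d,\qquad g(u(1))<0,\qquad k+\beta g(u)\le2\alpha.
$$

Since $u(1)\ne d$, some $v=u(t)\neq d$ lies in a convex neighborhood of $d$ in $E$. On that neighborhood $\lambda\ge\lambda(d)$. Stability of $(v,k(t))$ therefore gives
$$
3\alpha\|v-d\|\le g(v)\le g(d)+k(t)\rho(d-v)\le k(t)\|v-d\|.
$$
Thus $k(t)\ge3\alpha$ and $g(v)>0$, a contradiction.

Next, let $g$ be any admissible function and let $(d,k)\in\Sigma$. By (P2), some subgradient $\lambda$ of $g+k\rho(\cdot-d)$ at $d$ has a local minimum on $E$ at $d$. This $\lambda$ is admissible, which proves the existence assertion. By what we just showed, $\lambda\ge\lambda(d)$ on $\operatorname{conv}\Gamma$. The subgradient inequality then yields
$$
g(d)\le g(p)+k\rho(p-d)\qquad(p\in\operatorname{conv}\Gamma).\tag{3.1}
$$

(ii) By (i), some admissible $\lambda_0\in W^*$ has a finite minimum $m$ on $\Gamma$. Fix $p\in\operatorname{conv}\Gamma$ and $t>\kappa_0:=\|\lambda_0\|+1$. The function
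$$
g:=\lambda_0-m+t\rho(\cdot-p)
$$
is admissible and nonnegative on $\Gamma$. Proposition 2.5, applied to a constant path with $\alpha=1/2$, gives $(d,k)\in\Sigma$ with $k\le1$. By (3.1), and by (2.2) for $\lambda_0$,
$$
t\rho(d-p)\le\lambda_0(p-d)+\|d-p\|\le2\lambda_0(p-d)+\kappa_0\rho(d-p).
$$
Hence
$$
\operatorname{dist}(p,\Gamma+C)\le\frac{2(\lambda_0(p)-m)}{t-\kappa_0}.
$$
Letting $t\to\infty$, we find that $\operatorname{cl}(\Gamma+C)=\operatorname{cl}(\operatorname{conv}\Gamma+C)$, which is convex. The last assertion is contained in Lemma 2.4. $\square$

For $C=\{0\}$ we have $S\operatorname{Min}(E,C)=E$, and Theorem 3.1 gives the Tietze–Nakajima theorem in Banach spaces.

From now on, $W$ is a Banach space, $C$ is a closed convex pointed cone, and $E$ is a nonempty closed set with $E+C=E$. We consider two situations and define the *frontier* $\mathcal M$ in each:

(A) $C$ has a bounded base, and $\mathcal M:=S\operatorname{Min}(E,C)$;

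(B) $E=M+C$ for a compact set $M$, and $\mathcal M:=\operatorname{Min}(E,C)$.

*Remark 3.2.* In (A) we have $\mathcal M\subset\operatorname{Min}(E,C)$, since $d-c\in E$ implies $[d-c,d]\subset E$ for $c\in C$. If the base is weakly compact, then conversely every minimal point $d$ at which $E$ is nearly convex lies in $\mathcal M$.

To see this, let $v_n$ lie in a convex set $E\cap\bar B(d,r)$, and let $v_n+c_n\to d$ with $c_n\in C$. The sequence $(c_n)$ is relatively weakly compact. Each of its weak cluster points $c$ satisfies $d-c\in E$, so $c=0$. Hence $\|c_n\|\le e^*(c_n)\to0$.

For a weakly compact base, the results below therefore also hold with $\mathcal M=\operatorname{Min}(E,C)$. This covers all closed convex pointed cones in finite dimensions, with no boundedness assumption on $E$.

THEOREM 3.3. *Assume* (A) *or* (B).

(i) *If $\Gamma$ is a component of $\mathcal M$ and $E$ is nearly convex at every point of $\operatorname{cl}\Gamma$, then $\operatorname{cl}(\Gamma+C)$ is a convex subset of $E$ containing a neighborhood of $\Gamma$ in $E$.*

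(ii) *In case* (B), *$E=\mathcal M+C$. If also $E$ is nearly convex at every point of $\operatorname{cl}\mathcal M$, then $\mathcal M$ has finitely many components.*

*Proof.* Case (A) is Theorem 3.1. We reduce case (B) to that theorem in $\ell^1$.

The set $\hat M:=\operatorname{cl}\operatorname{conv}M$ is compact, and its closed span $W_0$ is separable. The open sets $\{\lambda<0\}$, $\lambda\in C^+$, cover $W_0\setminus C$. Extract a countable subcover $\{\lambda_j<0\}$, scaled so that $\|\lambda_j\|\le2^{-j}$. The operator $J:W_0\to\ell^1$, $Jw:=(\lambda_j(w))_j$, satisfies
$$
J^{-1}(\ell^1_+)=C\cap W_0.\tag{3.2}
$$
Since $C$ is pointed, $J$ is injective. It is therefore an affine homeomorphism of $\hat M$ onto its image.

Put $E':=J(E\cap\hat M)$. This set is compact. It is nearly convex at $Jd$ whenever $E$ is nearly convex at $d\in E\cap\hat M$. The cone $\ell^1_+$ satisfies (2.1).

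By compactness, $S\operatorname{Min}(E',\ell^1_+)$ consists of the points that are minimal in some neighborhood in $E'$. Every point of $\mathcal M$ lies in $M$, and its image is such a point. If $d\in(E\cap\hat M)\setminus\mathcal M$, there is $m\in M\setminus\{d\}$ with $m\le_Cd$. Then $[m,d]\subset E\cap\hat M$, so $Jd$ is not such a point. Consequently,
$$
S\operatorname{Min}(E',\ell^1_+)=J\mathcal M.
$$

(i) By Theorem 3.1, the closed set $J(\operatorname{cl}\Gamma)+\ell^1_+$ is convex and contains a neighborhood of $J\Gamma$ in $E'$. By (3.2), $\operatorname{conv}\Gamma\subset\operatorname{cl}\Gamma+C$, so $\operatorname{cl}(\Gamma+C)$ is convex.

Similarly, each $d\in\Gamma$ has an open neighborhood $V$ with $M\cap V\subset\operatorname{cl}\Gamma+C$. The closed set $(M\setminus V)+C$ omits $d$. Hence all points of $E$ near $d$ lie in $(M\cap V)+C\subset\operatorname{cl}(\Gamma+C)$.

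(ii) For $m\in M$, a minimizer of $\sum_j\lambda_j$ on $M\cap(m-C)$ belongs to $\mathcal M$. This gives $E=\mathcal M+C$.

For finiteness, work in $E'$ with $g:=e^*-\min_{E'}e^*$, where $e^*$ is the sum of the coordinates. Over each component, Proposition 2.5 gives stable pairs with $k$ arbitrarily small. By compactness and Lemma 2.4, each component contains a local minimizer of $e^*$ on $E'$.

Cover $\operatorname{cl}J\mathcal M$ by finitely many open sets $V$ with $E'\cap V$ convex. Two local minimizers in the same $V$ are joined by a segment of local minimizers, which lies in $J\mathcal M$. So there are at most as many components as sets in the cover. $\square$

Efficient sets of convex problems have long been known to be connected under compactness assumptions; see Naccache [13]. The sufficiency part of the next result is a converse to such theorems.

COROLLARY 3.4. *Assume* (A) *or* (B), *and let $\mathcal M\ne\varnothing$. Then $E$ is convex if and only if $\mathcal M$ is connected, $E=\operatorname{cl}(\mathcal M+C)$, and $E$ is nearly convex at every point of $\operatorname{cl}\mathcal M$.*

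*Proof.* Sufficiency follows from Theorem 3.3. Conversely, let $E$ be convex, assume (A), and take $g=e^*$. By Lemma 2.3, the base points of stable pairs are dense in $\mathcal M$. Fix a stable pair $(d_1,k_1)$, and let $u$ parametrize a segment in $E$. Since (2.3) holds on all of $E$, there is $b\ge0$ with
$$
g(u(t))-g(v)\le b+k_1\rho(v-u(t))\qquad(v\in E,\ 0\le t\le1).
$$
For $\delta=0$, $\eta=1$ and a constant $k>k_1$, inequality (2.4) gives $\rho(v-u(t))\le(b+1)/(k-k_1)$. Then (2.2) bounds $\|v-u(t)\|$ independently of $r$, so Lemma 2.2 applies for large $r$.

Segments between base points show that $\mathcal M$ is connected. Constant segments, with $k\to\infty$, show that $E=\operatorname{cl}(\mathcal M+C)$. In case (B), apply the same connectedness argument to the convex set $E'$, and use Theorem 3.3(ii). $\square$

In Theorems 3.1 and 3.3(i), near convexity on $\Gamma$ alone is not enough.

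*Example 3.5.* In $\mathbb R^3$, let $C:=\{(a,b,s)\mid s\ge10\max(|a|,|b|)\}$. Let $E$ be the epigraph of $\min(f,h)$, where
$$
f(a,b):=\max(1-|a|,\,4|b|),\qquad h(a,b):=10\max(|a|,|b|)-2.
$$
The minimal points are $(0,0,-2)$ and the points of the graph $\Gamma$ of $f$ over $U:=\{f<h\}$. The complement of $U$ is bounded, and $h-f$ increases strictly along rays from the origin. Hence $U$ is connected and $\Gamma$ is a component.

The function $f$ is locally convex outside $\{0\}\times[-1/4,1/4]$, and this segment misses $U$. Thus $E$ is nearly convex at every minimal point. The functional $a+s$ has a local minimum on $E$, with value $1$, at $(1/2,0,1/2)\in\Gamma$. However, it vanishes at $(-1/2,0,1/2)\in\Gamma$. In particular, the subset $\operatorname{cl}(\Gamma+C)$ of $E$ is not convex.

## 4. Application: Borwein proper minima

Linear multiplier rules for proper minima go back to Borwein [4]. Their set-valued versions assume subconvexlikeness [12], near subconvexlikeness [18] or ic-cone-convexlikeness [15], each of which is a condition on the whole image. Recent nonconvex rules use convex processes in place of linear functionals [8]. Here the multipliers stay linear, and convexity is assumed only locally.

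Put $W:=Y\times Z$, $C:=Q\times R$, and
$$
H:=\bigcup_{x\in A}F(x)\times G(x),\qquad E:=\operatorname{cl}(H+C).
$$
We call $E$ the *upper image*. The spaces are again only normed, except where (A) or (B) is invoked. There $Y$ and $Z$ are complete and $R$ is closed. Condition (A) holds if $Q$ and $R$ have bounded bases, and (B) holds if $H$ is relatively compact.

Fix $\bar x\in K$ and $\bar y\in F(\bar x)$, and put $\bar w:=(\bar y,0)$. A *multiplier* is a nonzero pair $\lambda=(y^*,z^*)\in Q^+\times R^+$. It is *valid on* $P\subset W$ if
$$
y^*(y)+z^*(z)\ge y^*(\bar y)\qquad((y,z)\in P).
$$
The following lemma is the usual separation argument, as in [4, 12], applied to a convex part of $E$.

LEMMA 4.1. *Let $(\bar x,\bar y)$ be a weak minimizer, and let $P\subset E$ be nonempty and convex.*

(i) *Some multiplier is valid on $P$.*

(ii) *Suppose that $(\bar x,\bar y)$ is Borwein proper, $Q$ has a weakly compact base, $\bar w\in P+C$, and $P$ meets $Y\times(-\operatorname{int}R)$. Then one can take $y^*\in Q^{+i}$.*

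*Proof.* If $w\in E$ and $c\in\operatorname{int}C$, the neighborhood $w+c-\operatorname{int}C$ of $w$ meets $H+C$. Hence
$$
E+\operatorname{int}C\subset H+\operatorname{int}C.\tag{4.1}
$$

(i) Weak minimality gives $\bar w\notin H+\operatorname{int}C$. By (4.1), $P$ misses the open convex set $\bar w-\operatorname{int}C$. A separating functional is the required multiplier.

(ii) Replace $P$ by $P+C$. The set $P_0:=\{y\mid(y,0)\in P\}$ is convex and contains $\bar y$. Take $(y_0,z_0)\in P$ with $z_0\in-\operatorname{int}R$, and $e\in\operatorname{int}Q$. For $y\in P_0$ and $0<s<1$,
$$
\big((1-s)y+s(y_0+e),\,0\big)\in P+s(e,-z_0)\subset H+\operatorname{int}C.
$$
Letting $s\downarrow0$ gives $P_0\subset\operatorname{cl}(F(K)+Q)$. The closed convex cone generated by $P_0-\bar y$ thus lies in $T_B(F(K)+Q,\bar y)$, so it misses the negative of the base of $Q$. Strict separation yields $y^*\in Q^{+i}$ with $y^*\ge y^*(\bar y)$ on $P_0$.

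The convex set $\{(y^*(y-\bar y),z)\mid(y,z)\in P\}$ therefore misses $(-\infty,0)\times(-\operatorname{int}R)$. Hence some nonzero $(a,z^*)\in\mathbb R_+\times R^+$ satisfies $ay^*(y-\bar y)+z^*(z)\ge0$ on $P$. Evaluation at $(y_0,z_0)$ excludes $a=0$, and we divide by $a$. $\square$

THEOREM 4.2. *Let $(\bar x,\bar y)$ be a weak minimizer, for instance a Borwein proper one, and let $\bar z\in G(\bar x)\cap(-R)$. Suppose that $E$ is nearly convex at a point $d\in E$ with $d\le_C(\bar y,\bar z)$.*

(i) *There is a multiplier valid on a neighborhood of $d$ in $E$. Every such multiplier satisfies $z^*(\bar z)=0$ and is valid on each convex subset of $E$ containing $d$.*

(ii) *If $(\bar x,\bar y)$ is Borwein proper, $Q$ has a weakly compact base, and $d\in\operatorname{cl}\big(E\cap(Y\times(-\operatorname{int}R))\big)$, then it can be chosen with $y^*\in Q^{+i}$.*

(iii) *Assume* (A) *or* (B). *Let $d$ lie in a component $\Gamma$ of $\mathcal M$, and let $E$ be nearly convex at every point of $\operatorname{cl}\Gamma$. Then every multiplier from* (i) *is valid on $\operatorname{cl}(\Gamma+C)$, which contains a neighborhood of all of $\Gamma$ in $E$.*

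*Proof.* Apply Lemma 4.1 to a convex neighborhood of $d$ in $E$. This gives existence in (i) and proves (ii). Any multiplier $\lambda$ valid near $d$ satisfies
$$
\lambda(\bar w)\le\lambda(d)\le\lambda(\bar y,\bar z)\le\lambda(\bar w).
$$
Thus $z^*(\bar z)=0$, and $d$ is a local minimizer of $\lambda$ on $E$. It follows that $d$ minimizes $\lambda$ on each convex subset of $E$ containing $d$. In (iii), $\operatorname{cl}(\Gamma+C)$ is such a subset by Theorem 3.3. $\square$

*Remark 4.3.* Part (i) contains Theorem 1.3. If $L$ is convex, then so is $E\cap(V\times Z)=\operatorname{cl}L\cap(V\times Z)$, and we take $d=(\bar y,\bar z)$. The subconvexlikeness of $F$ is not needed, and $V$ need not be shrunk. Parts (i) and (ii) are elementary. The substantial extension is part (iii), which needs (A) or (B) and the local condition along $\operatorname{cl}\Gamma$.

We now obtain a rule with no restriction on the values of $F$ and $G$.

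THEOREM 4.4. *Assume* (A) *or* (B), *and let $E$ be nearly convex at every point of $\operatorname{cl}\mathcal M$. In case* (A), *assume also that $E=\operatorname{cl}(\mathcal M+C)$ and that $\mathcal M$ has finitely many components. Let $\Gamma_1,\dots,\Gamma_n$ be the components of $\mathcal M$, and put $E_j:=\operatorname{cl}(\Gamma_j+C)$.*

(i) *If $(\bar x,\bar y)$ is a weak minimizer, there are multipliers $(y_j^*,z_j^*)$, $1\le j\le n$, such that*
$$
\max_{1\le j\le n}\big[y_j^*(y-\bar y)+z_j^*(z)\big]\ge0\qquad(x\in A,\ y\in F(x),\ z\in G(x)).\tag{4.2}
$$

(ii) *Suppose that $Q$ has a weakly compact base and that each $E_j$ containing $\bar w$ meets $Y\times(-\operatorname{int}R)$. Then the following are equivalent:*

(a) *$(\bar x,\bar y)$ is a Borwein proper minimizer;*

(b) *(4.2) holds for some multipliers with all $y_j^*\in Q^{+i}$;*

(c) *$(\bar x,\bar y)$ is a Benson proper minimizer.*

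*Proof.* By Theorem 3.3, the sets $E_j$ are finite in number and convex, and their union is $E$. Applying Lemma 4.1(i) to each of them proves (i).

(a)$\Rightarrow$(b). If $\bar w\in E_j$, use Lemma 4.1(ii). Otherwise, strict separation gives $\lambda$ with $\lambda\ge\lambda(\bar w)+1$ on $E_j$, and $\lambda\in C^+$ because $E_j+C=E_j$. There is also $\lambda_0\in Q^{+i}\times R^+$ bounded below on $E_j$. In case (A), Theorem 3.1(i) provides one. In case (B), any element of $Q^{+i}\times\{0\}$ will do, by compactness. For small $\varepsilon>0$, the multiplier $\lambda+\varepsilon\lambda_0$ is valid on $E_j$, and its first component lies in $Q^{+i}$.

(b)$\Rightarrow$(c). For $x\in K$, take $z\in G(x)\cap(-R)$ in (4.2). It follows that $F(K)+Q-\bar y$ lies in the closed cone $\{v\mid\max_jy_j^*(v)\ge0\}$, which meets $-Q$ only at $0$.

The implication (c)$\Rightarrow$(a) always holds. $\square$

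For a connected frontier, (4.2) is inequality (1.1) with $V=Y$. By Corollary 3.4, the problem is then convex in the image, and the gain is that convexity has to be checked only locally, along $\operatorname{cl}\mathcal M$. For $n\ge2$, the upper image is not convex. The last example shows that the number of multipliers cannot be lowered.

*Example 4.5.* Let $n\ge2$, $Y=\mathbb R$ and $Z=\mathbb R^{n-1}$, with the usual orders, and let $A=\{1,\dots,n\}$. Define $F(i)\times G(i):=\{m_i\}\subset\mathbb R^n$, where $m_1:=(0,-2,\dots,-2)$. For $i\ge2$, the point $m_i$ has $i$th coordinate $1$ and all other coordinates $-2$.

Only $x=1$ is feasible, so $(1,0)$ is a Borwein proper minimizer and $\bar w=0$. The frontier consists of the $n$ points $m_i$, and $E$ coincides with $m_i+C$ near $m_i$. Thus Theorem 4.4 applies. For $i\ne j$, all coordinates of $m_i+m_j$ are negative, so a multiplier is valid at no more than one $m_i$. Hence (4.2) requires $n$ multipliers.

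Theorem 1.3 does not apply to this problem for any $V$. For small $\varepsilon>0$, the set $L$ contains $(\varepsilon,-1,\dots,-1)$ and $(-2\varepsilon,2,-1,\dots,-1)$, but not their convex combination $(0,0,-1,\dots,-1)$.
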